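\documentclass[11pt]{article}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\proj}{proj}

\title{\bf Strong Convergence of a Forward-Backward-Forward Differential Equation and Its Bregman Discretization: Short Proofs and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the strong convergence theorems of Zhang and Liu for a forward-backward-forward (FBF) dynamical system and for an adaptive Bregman FBF algorithm with a uniformly continuous operator $F$. In each setting we give a short proof from one energy inequality, using neither quasimonotonicity nor the weak topology. The continuous-time theorem is recovered at full strength. The discrete theorem asserts that the iterates converge strongly and that their limit is a Minty solution. We prove the first assertion at full strength. The second is false as stated: we give a one-dimensional monotone counterexample. We prove it under the additional condition that the moduli of continuity of $F$ and of the gradient of the Bregman function have product $o(t)$ on bounded sets. This is automatic for the squared Hilbert norm, and $o(t)$ cannot be replaced by $O(t)$. If the stepsizes are kept above a multiple of $1/k$, no additional condition is needed.
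\end{abstract}

\noindent\textbf{Keywords:} Forward-backward-forward method; Bregman distance; Minty solution; Uniform continuity; Adaptive stepsize.\\[1mm]
\textbf{2020 Mathematics Subject Classification:} 47J20; 47J25; 49J40; 65K15.

\section{Introduction}

Since the work of Stampacchia \cite{St}, variational inequalities have provided a common language for optimality and equilibrium conditions. Let $E$ be a real reflexive Banach space, let $K\subset E$ be nonempty, closed and convex, and let $F:E\to E^*$ be continuous. The problem is to
\begin{equation}\label{vi}
\text{find } x^*\in K \text{ with } \ip{F(x^*)}{y-x^*}\ge0\quad\text{for all } y\in K.
\end{equation}
We write $\Omega$ for its set of solutions.

For monotone Lipschitz operators, two standard methods are the extragradient method of Korpelevich \cite{Ko} and the FBF method of Tseng \cite{Ts}. Liu and Yang \cite{LY} equipped the latter with a nonmonotone adaptive stepsize and applied it to quasimonotone operators. Wang, Liu and Yang proved strong convergence of that scheme in Hilbert spaces under growth conditions, both for Lipschitz operators \cite{WLY1} and for uniformly continuous ones \cite{WLY2}.

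In a Hilbert space, with $P_K$ the metric projection, Tseng's method has the continuous counterpart
\begin{equation}\label{ode}
\begin{cases}
y(t)=P_K\bigl(x(t)-\lambda F(x(t))\bigr),\\
\dot x(t)=y(t)-x(t)+\lambda\bigl[F(x(t))-F(y(t))\bigr],\qquad x(0)=x_0.
\end{cases}
\end{equation}
It was introduced by Banert and Bo\c t \cite{BB}, and studied for pseudomonotone problems by Bo\c t, Csetnek and Vuong \cite{BCV}. Zhang and Liu \cite{ZL} treated \eqref{ode} for quasimonotone $F$. They also proposed a discretization in reflexive spaces, Algorithm~1 below. It combines a Bregman function $\Phi$, the stepsize of \cite{LY}, and the golden ratio averaging of Malitsky \cite{Ma}, whose Bregman form was studied by Tam and Uteda \cite{TU}.

The results of \cite{ZL} assume that the set of Minty solutions
\[
\Omega_D=\{p\in K:\ \ip{F(y)}{y-p}\ge0\ \text{ for all } y\in K\}\subset\Omega
\]
is nonempty. For strong convergence they also assume a growth condition, called C5 there, which appears earlier in \cite{WLY1}. In terms of the projected iterates $y_k$, and for an exponent $\epsilon\ge0$, it reads
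\begin{equation}\label{C5}
\liminf_{k\to\infty}\frac{|\ip{F(y_k)}{y_k-u}|}{\|y_k-u\|^{2+\epsilon}}>0\qquad\text{for all } u\in K.
\end{equation}
In continuous time, $y(t)$ replaces $y_k$. The main result \cite[Theorem~4.5]{ZL} claims that Algorithm~1 converges strongly to a point of $\Omega_D$ under these two assumptions and the following ones. The operator $F$ is quasimonotone and uniformly continuous, it has no zero in $\Omega\setminus\Omega_D$, and $\|F(\cdot)\|$ is weakly sequentially lower semicontinuous. The function $\Phi:E\to\mathbb R$ is Legendre, uniformly Fr\'echet differentiable, bounded on bounded subsets of $K$, and strongly convex with modulus above a threshold, which is set to $1$ in \cite[Lemma~4.2]{ZL}.

The proofs in \cite{WLY1,WLY2,ZL} extract a weak cluster point, identify it by a perturbation argument based on quasimonotonicity, and then apply the growth condition at that point. We fix $p\in\Omega_D$ at the outset and apply \eqref{C5} with $u=p$. Then it only remains to show that the scalar gap $\ip{F(y_k)}{y_k-p}$ has lower limit zero. The idea that a Minty solution can replace monotonicity is not new; see, for example, Ye and He \cite{YH}. Our contributions are the following.

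\begin{itemize}
\item We prove the strong and ergodic convergence of \eqref{ode}, that is, \cite[Proposition~3.8 and Theorem~3.10]{ZL}, in a few lines and under fewer hypotheses.

\item We prove that Algorithm~1 converges strongly under a subset of the hypotheses above. The limit lies in $\Omega_D$ if the stepsizes are not summable, or if $F$ and $\nabla\Phi$ satisfy the condition (H) of Section~\ref{s4}. This covers every uniformly continuous $F$ when $\nabla\Phi$ is Lipschitz on bounded sets. One lemma takes the place of \cite[Lemmas~4.1--4.3 and Propositions~3.4 and~4.4]{ZL}.

\item We show that without some additional condition the limit need not solve \eqref{vi}. Thus \emph{\cite[Theorem~4.5]{ZL} is false as stated, and what we prove is a corrected version}. Its full conclusion does hold under its original hypotheses after a small change in the stepsize rule.
\end{itemize}

Section~\ref{s2} collects elementary facts. Section~\ref{s3} deals with the dynamical system and Section~\ref{s4} with the algorithm. Section~\ref{s5} contains the counterexample.

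\section{Preliminaries}\label{s2}

Let $\Phi:E\to\mathbb R$ be convex and Fr\'echet differentiable. We abbreviate its gradient and its Bregman distance as
\[
\hat v=\nabla\Phi(v),\qquad D(u,v)=\Phi(u)-\Phi(v)-\ip{\hat v}{u-v}.
\]

\begin{definition}
The function $\Phi$ is \textbf{strongly convex} with modulus $\rho>0$ if
\begin{equation}\label{sc}
D(u,v)\ge\tfrac\rho2\|u-v\|^2\qquad\text{for all } u,v\in E.
\end{equation}
It is \textbf{uniformly Fr\'echet differentiable on bounded sets} if, uniformly for $u,v$ in any bounded set,
\begin{equation}\label{ud}
D(u,v)=o(\|u-v\|)\qquad\text{as } \|u-v\|\to0.
\end{equation}
\end{definition}

Assume \eqref{sc}. Since $E$ is reflexive, $\Phi-\ip{\xi}{\cdot}$ has a unique minimizer on every nonempty closed convex set, for each $\xi\in E^*$. Hence $v\mapsto\hat v$ is a bijection from $E$ onto $E^*$; its inverse is $\nabla\Phi^*$. For the same reason $D(\cdot,v)$ has a unique minimizer $y=\proj_K^\Phi(v)$ on $K$, the \textbf{Bregman projection} of $v$. Its optimality condition is
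\begin{equation}\label{pr}
\ip{\hat v-\hat y}{y-u}\ge0\qquad\text{for all } u\in K.
\end{equation}
For $\Phi=\frac12\|\cdot\|^2$ on a Hilbert space, $\hat v=v$ and $\proj_K^\Phi=P_K$.

The next two lemmas are well known; for the second, see \cite{Va}.

\begin{lemma}\label{breg}
Assume \eqref{sc}, and let $u,w,y,z\in E$.
\begin{enumerate}
\item[(i)] $\ip{\hat w-\hat z}{y-u}=D(u,w)-D(y,w)-D(u,z)+D(y,z)$.
\item[(ii)] If $\hat y=t\hat w+(1-t)\hat z$, then
$D(u,y)=t[D(u,w)-D(y,w)]+(1-t)[D(u,z)-D(y,z)]$.
\item[(iii)] $D(y,z)\le\frac1{2\rho}\|\hat y-\hat z\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (ii) follow from $D(u,v)-D(y,v)=\Phi(u)-\Phi(y)+\ip{\hat v}{y-u}$, whose right-hand side is affine in $\hat v$. For (iii),
\[
D(y,z)=\ip{\hat y-\hat z}{y-z}-D(z,y)\le\|\hat y-\hat z\|\,\|y-z\|-\tfrac\rho2\|y-z\|^2\le\tfrac1{2\rho}\|\hat y-\hat z\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{uc}
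If $F:E\to E^*$ is uniformly continuous, there is $M>0$ such that
\[
\|F(u)-F(v)\|^2\le M(1+\|u-v\|^2)\qquad\text{for all } u,v\in E.
\]
In particular, $F$ is bounded on bounded sets.
\end{lemma}

\begin{proof}
Choose $r>0$ such that $\|F(u)-F(v)\|\le1$ whenever $\|u-v\|\le r$. Cutting an arbitrary segment $[u,v]$ into pieces of length at most $r$ gives $\|F(u)-F(v)\|\le1+\|u-v\|/r$. Take $M=1+r^{-2}$.
\end{proof}

\section{Asymptotic Analysis of the Dynamical System}\label{s3}

In this section $E$ is a Hilbert space, $F$ is $L$-Lipschitz and $0<\lambda<1/L$. The vector field in \eqref{ode} is then Lipschitz, so there is a unique global $C^1$ trajectory. We make one further assumption.

\medskip
\noindent\textbf{(G)} There are $p\in\Omega_D$, $c>0$ and $\epsilon\ge0$ such that, for all large $t$,
\[
g(t):=\ip{F(y(t))}{y(t)-p}\ge c\|y(t)-p\|^{2+\epsilon}.
\]

If $\Omega_D\neq\emptyset$, the continuous form of \eqref{C5} implies (G): take for $u$ any $p\in\Omega_D$, and note that $g\ge0$.

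\begin{theorem}\label{cont}
Under \textup{(G)}, the trajectory $x(t)$ and its averages $\frac1T\int_0^Tx(t)\,dt$ converge strongly to $p$.
\end{theorem}

\begin{proof}
By \eqref{pr}, $\ip{x-\lambda F(x)-y}{y-p}\ge0$, which says that $\ip{\dot x}{y-p}\le-\lambda g$. Hence
\[
\frac12\frac{d}{dt}\|x-p\|^2=\ip{\dot x}{x-y}+\ip{\dot x}{y-p}\le-(1-\lambda L)\|x-y\|^2-\lambda g.
\]
(This is the estimate of \cite{BCV}, with the term in $g$ retained.) So $\|x(t)-p\|$ is nonincreasing, and the nonnegative function $\|x-y\|^2+g$ is integrable on $[0,\infty)$. The latter therefore tends to zero along some sequence $t_n\to\infty$. By (G), $y(t_n)\to p$, and thus $x(t_n)\to p$. Since $\|x(t)-p\|$ is nonincreasing, $x(t)\to p$. The averages of a convergent function have the same limit.
\end{proof}

\section{The Bregman Forward-Backward-Forward Algorithm with Golden Ratio Averaging}\label{s4}

We return to a reflexive space $E$. The algorithm of \cite{ZL} is as follows.

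\medskip
\noindent\rule{\textwidth}{0.5pt}

\noindent\textbf{Algorithm 1} (Zhang and Liu)

\smallskip
\noindent\textbf{Initialization.} Fix $\gamma,\mu\in(0,1)$, $\psi>1$, $\lambda_1>0$, points $w_0,x_1\in E$, and numbers $\eta_k\ge0$ with $\sum_k\eta_k<\infty$. For $k=1,2,\dots$, perform the following steps.

\smallskip
\noindent\textbf{Step 1.} Define $w_k$, $y_k$, $z_k$ and $x_{k+1}$ by
\begin{align*}
\hat w_k&=\tfrac{\psi-1}{\psi}\,\hat x_k+\tfrac1\psi\,\hat w_{k-1},
& y_k&=\proj_K^\Phi\bigl(\nabla\Phi^*(\hat w_k-\lambda_kF(w_k))\bigr),\\
\hat z_k&=\hat y_k+\lambda_k\bigl(F(w_k)-F(y_k)\bigr),
& \hat x_{k+1}&=(1-\gamma)\hat x_k+\gamma\hat z_k.
\end{align*}

\noindent\textbf{Step 2.} With $d_k=\|w_k-y_k\|$ and $a_k=\|F(w_k)-F(y_k)\|$, set
\begin{equation}\label{step}
\lambda_{k+1}=\min\{\mu d_k/a_k,\ \lambda_k+\eta_k\},
\end{equation}
where the first entry is read as $+\infty$ if $a_k=0$.

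\noindent\rule{\textwidth}{0.5pt}

\medskip
All stepsizes are positive, because $a_k>0$ implies $d_k>0$. For $u\in K$ we define the gap and the energy by
\[
g_k(u)=\ip{F(y_k)}{y_k-u},\qquad V_k(u)=\frac{D(u,x_k)}{\gamma}+\frac{D(u,w_{k-1})}{\psi-1}.
\]
Up to a constant factor, $V_k$ is the energy used in \cite{ZL}. Our assumptions are these.

\begin{itemize}
\item[\textbf{(A1)}] $F$ is uniformly continuous on $E$.
\item[\textbf{(A2)}] $\Phi$ satisfies \eqref{ud}, and \eqref{sc} with $\rho>\mu$.
\item[\textbf{(A3)}] There are $p\in\Omega_D$, $c>0$ and $\epsilon\ge0$ with $g_k(p)\ge c\|y_k-p\|^{2+\epsilon}$ for all large $k$.
\end{itemize}

All three follow from the hypotheses of \cite[Theorem~4.5]{ZL}; for (A3), take for $u$ in \eqref{C5} any $p\in\Omega_D$. The next condition does not follow from those hypotheses. It will serve only to identify the limit.

\begin{itemize}
\item[\textbf{(H)}] Uniformly for $u,v$ in any bounded set,
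\[
\|\hat u-\hat v\|\,\|F(u)-F(v)\|=o(\|u-v\|)\qquad\text{as } \|u-v\|\to0.
\]
\end{itemize}

\begin{lemma}\label{energy}
Assume \textup{(A1)} and \textup{(A2)}. Put
\[
\kappa=\frac{\rho^2-\mu^2}{4\rho}>0,\qquad J_k=D(w_k,x_k)+\frac{D(w_k,w_{k-1})}{\psi-1}.
\]
There are an index $k_0$ and a summable sequence $e_k\ge0$ such that
\begin{equation}\label{en}
V_{k+1}(u)\le V_k(u)-\lambda_kg_k(u)-\kappa d_k^2-J_k+e_k\qquad\text{for all } u\in K,\ k\ge k_0.
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{breg}(ii), applied to the two averaging steps, gives
\begin{align*}
\tfrac1\gamma\bigl[D(u,x_{k+1})-D(u,x_k)\bigr]&\le D(u,z_k)-D(u,x_k),\\
\tfrac1{\psi-1}\bigl[D(u,w_k)-D(u,w_{k-1})\bigr]&=D(u,x_k)-D(u,w_k)-J_k.
\end{align*}
By the definition of $z_k$, inequality \eqref{pr} for $y_k$ reads
\begin{equation}\label{gap}
\lambda_kg_k(u)\le\ip{\hat w_k-\hat z_k}{y_k-u}.
\end{equation}
Add the first two relations. Then use Lemma~\ref{breg}(i) with \eqref{gap}, and finally \eqref{sc} and Lemma~\ref{breg}(iii):
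\begin{equation}\label{raw}
\begin{aligned}
V_{k+1}(u)-V_k(u)+J_k&\le D(u,z_k)-D(u,w_k)\\
&\le-\lambda_kg_k(u)-D(y_k,w_k)+D(y_k,z_k)\\
&\le-\lambda_kg_k(u)-\frac{\rho^2d_k^2-\lambda_k^2a_k^2}{2\rho}.
\end{aligned}
\end{equation}

Since $\lambda_{k+1}\le\lambda_k+\eta_k$, the stepsizes are bounded by $\Lambda=\lambda_1+\sum_j\eta_j$, and the numbers
\[
\delta_k=\lambda_k^2-\lambda_{k+1}^2+2\Lambda\eta_k
\]
are nonnegative. They are summable by telescoping. From $\lambda_{k+1}a_k\le\mu d_k$ and Lemma~\ref{uc} we get
\begin{equation}\label{lag}
\lambda_k^2a_k^2\le(\lambda_{k+1}^2+\delta_k)a_k^2\le\mu^2d_k^2+M\delta_k(1+d_k^2).
\end{equation}
Choose $k_0$ such that $M\delta_k\le(\rho^2-\mu^2)/2$ for $k\ge k_0$. Then \eqref{raw} and \eqref{lag} give \eqref{en} with $e_k=M\delta_k/(2\rho)$.
\end{proof}

\begin{theorem}\label{main}
Assume \textup{(A1)--(A3)}. Then the sequences $x_k$, $w_k$ and $y_k$ of Algorithm~1 converge strongly to a common limit $x^*\in K$. If $\sum_k\lambda_k=\infty$, or if \textup{(H)} holds, then $x^*=p\in\Omega_D$.
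\end{theorem}

\begin{proof}
Take $u=p$ in \eqref{en}, and recall that $g_k(p)\ge0$. The nonnegative sequence $V_k(p)+\sum_{j\ge k}e_j$ is nonincreasing for $k\ge k_0$. Hence $V_k(p)$ converges, and
\begin{equation}\label{sum}
\sum_k\bigl(\lambda_kg_k(p)+\kappa d_k^2+J_k\bigr)<\infty.
\end{equation}
By \eqref{sc}, the points $x_k$, $w_{k-1}$, $w_k$, $y_k$ stay bounded and their mutual distances tend to zero. By (A1), $a_k\to0$.

We observe that
\begin{equation}\label{crit}
\liminf_{k\to\infty}g_k(p)=0\quad\Longrightarrow\quad x_k\to p.
\end{equation}
Indeed, (A3) then gives $y_k\to p$ along a subsequence. Along it, $x_k$ and $w_{k-1}$ also tend to $p$, so $V_k(p)\to0$ by \eqref{ud}. The convergent sequence $V_k(p)$ therefore has limit zero, and \eqref{sc} gives $x_k\to p$.

\smallskip
\textbf{Case I:} $\sum_k\lambda_k=\infty$. By \eqref{sum}, $\liminf_kg_k(p)=0$. So $x_k\to p$.

\smallskip
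\textbf{Case II:} $\sum_k\lambda_k<\infty$. The number $C=\sup_{k,n}|g_k(y_n)|$ is finite by Lemma~\ref{uc}. Summing \eqref{en} with $u=y_n$ gives, for $m\ge n\ge k_0$,
\[
\frac{\rho}{2\gamma}\|x_m-y_n\|^2\le V_m(y_n)\le V_n(y_n)+\sum_{k\ge n}(C\lambda_k+e_k).
\]
By \eqref{ud}, the right-hand side tends to zero as $n\to\infty$. So $(x_m)$ is a Cauchy sequence, and its limit is $\lim_ny_n\in K$.

Now suppose in addition that (H) holds. Since $0<\lambda_k\to0$, we have $\lambda_{k+1}<\lambda_k$ for infinitely many $k$. For these $k$, rule \eqref{step} gives $0<\mu d_k/a_k<\lambda_k$, and so \eqref{gap} yields
\[
g_k(p)\le\Bigl(\frac{\|\hat w_k-\hat y_k\|}{\lambda_k}+a_k\Bigr)\|y_k-p\|
\le\Bigl(\frac{\|\hat w_k-\hat y_k\|\,a_k}{\mu d_k}+a_k\Bigr)\|y_k-p\|.
\]
By (H), the last expression tends to zero along these indices. Hence $x_k\to p$ by \eqref{crit}.
\end{proof}

\begin{remark}\label{when}
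Under (A1)--(A3), we thus have $x_k\to p$ in each of the following situations.
\begin{enumerate}
\item[(a)] $\nabla\Phi$ is Lipschitz on bounded sets, as for $\Phi=\frac12\|\cdot\|^2$ on a Hilbert space. Then (H) follows from (A1).
\item[(b)] $\nabla\Phi$ and $F$ are H\"older continuous on bounded sets, with exponents $\alpha$ and $\beta$ such that $\alpha+\beta>1$. Again (H) holds.
\item[(c)] $F$ is Lipschitz on bounded sets. If $L>0$ is a Lipschitz constant on a ball containing all $w_k$ and $y_k$, then $\lambda_k\ge\min\{\lambda_1,\mu/L\}$ by induction, so $\sum_k\lambda_k=\infty$.
\end{enumerate}
\end{remark}

\begin{remark}
Two devices above come from \cite{WLY2} and are also used in \cite{ZL}: controlling the error by the summable decrements of the stepsize, and passing to the indices at which the stepsize drops. Estimate \eqref{lag} carries out the first without the case distinctions made there. The Cauchy argument in Case~II adapts a standard one for Fej\'er monotone sequences \cite[Chapter~5]{BC}.
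\end{remark}

A lower bound on the stepsizes makes (H) unnecessary.

\begin{corollary}[Safeguarded stepsizes]\label{safe}
Replace \eqref{step} by
\[
\lambda_{k+1}=\max\Bigl\{\frac{\lambda_1}{k+1},\ \min\{\mu d_k/a_k,\ \lambda_k+\eta_k\}\Bigr\}.
\]
Then \textup{(A1)--(A3)} imply that $x_k\to p$ strongly.
\end{corollary}

\begin{proof}
Now $\lambda_k\ge\lambda_1/k$ for all $k$, so $\lambda_{k+1}\le\lambda_k+\eta_k$ still holds. Moreover, $\lambda_{k+1}^2a_k^2\le\mu^2d_k^2+\lambda_1^2a_k^2/(k+1)^2$. Hence the final bound in \eqref{lag} holds with $\delta_k$ replaced by the summable sequence $\delta_k+\lambda_1^2/(k+1)^2$, and Lemma~\ref{energy} remains valid. Since $\sum_k\lambda_k=\infty$, Case~I of the proof of Theorem~\ref{main} applies.
\end{proof}

\begin{corollary}[Ergodic convergence]
In the setting of Theorem~\ref{main} or Corollary~\ref{safe}, let $s_k>0$ and $S_N=\sum_{k\le N}s_k\to\infty$. Then $\bar x_N=S_N^{-1}\sum_{k\le N}s_kx_k$ converges strongly to $x^*=\lim_kx_k$.
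\end{corollary}

\begin{proof}
For every $n$, the first $n$ terms have vanishing relative weight, so $\limsup_N\|\bar x_N-x^*\|\le\sup_{k>n}\|x_k-x^*\|$. Let $n\to\infty$.
\end{proof}

\section{A Counterexample}\label{s5}

We now show that without (H), Algorithm~1 can converge to a point that is not a solution. No choice of parameters prevents this.

\begin{example}\label{ex}
Let $\gamma,\mu,\psi,\lambda_1,(\eta_k)$ be any admissible parameters. Let $\rho>1$ be arbitrary, and let $\alpha,\beta\in(0,1)$ satisfy $\alpha+\beta=1$. On $E=\mathbb R$ take
\[
\Phi(x)=\frac\rho2x^2+\frac{|x|^{1+\alpha}}{1+\alpha},\qquad\text{so that}\qquad\hat x=\rho x+\sgn(x)|x|^\alpha.
\]
Put $q=(\beta/(4\psi))^{1/\beta}$ and $b=\hat q/(4\lambda_1)$, and define
\[
K=[-q/2,\,q],\qquad F(x)=b\bigl(1+\sgn(x)|x/q|^\beta\bigr),\qquad w_0=x_1=q.
\]
\end{example}

\begin{proposition}\label{counter}
Example~\ref{ex} satisfies all hypotheses of \cite[Theorem~4.5]{ZL}, and $\Omega=\Omega_D=\{-q/2\}$. Nevertheless, the iterates of Algorithm~1 converge to $0$.
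\end{proposition}

\begin{proof}
\emph{The hypotheses.} The derivative $\Phi'$ is a uniformly continuous increasing bijection of $\mathbb R$. So $\Phi$ is Legendre, uniformly Fr\'echet differentiable on all of $\mathbb R$, and bounded on bounded sets. It is strongly convex with modulus $\rho$. The map $F$ is increasing, hence monotone and in particular quasimonotone. It is $\beta$-H\"older on $\mathbb R$, hence uniformly continuous, and $|F|$ is weakly continuous because $E=\mathbb R$.

On $K$ we have $F\ge b(1-2^{-\beta})>0$. Therefore $\Omega=\Omega_D=\{-q/2\}$, and for every $\epsilon\ge0$,
\begin{equation}\label{unif}
|F(y)(y-u)|\ge\frac{b(1-2^{-\beta})}{(3q/2)^{1+\epsilon}}\,|y-u|^{2+\epsilon}\qquad\text{for all } y,u\in K.
\end{equation}
Thus the growth condition holds uniformly on $K$, and not only along the iterates.

\smallskip
\emph{The iterates stay positive.} We show by induction that
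\begin{equation}\label{inv}
x_k,w_k\in(0,q]\qquad\text{and}\qquad b\lambda_k\le\hat w_k/4.
\end{equation}
For $k=1$ this holds because $w_1=x_1=q$ and $b\lambda_1=\hat q/4$. Assume it for $k$. Since $0<F\le2b$ on $(0,q]$,
\begin{equation}\label{half}
\hat w_k/2\le\hat w_k-\lambda_kF(v)<\hat w_k\qquad\text{for all } v\in(0,q].
\end{equation}
With $v=w_k$, this shows that the point to be projected already lies in $(0,w_k)\subset K$. So $y_k\in(0,w_k)$ and $\hat y_k=\hat w_k-\lambda_kF(w_k)$. It follows that $\hat z_k=\hat w_k-\lambda_kF(y_k)$, and \eqref{half} with $v=y_k$ gives $z_k\in(0,w_k)$. The two averaging steps then give $x_{k+1},w_{k+1}\in(0,q]$ and $\hat w_{k+1}\ge\hat w_k/\psi$.

On $(0,\infty)$ the function $F$ is concave, and $F'(x)=4\psi b\,x^{-\alpha}$ by the choice of $q$. Hence $a_k\ge F'(w_k)d_k>0$, and \eqref{step} yields
\[
b\lambda_{k+1}\le\frac{b}{F'(w_k)}=\frac{w_k^\alpha}{4\psi}\le\frac{\hat w_k}{4\psi}\le\frac{\hat w_{k+1}}4.
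\]
This proves \eqref{inv}. In particular, $x_k$ does not converge to $-q/2$.

\smallskip
\emph{The limit.} By \eqref{unif}, Theorem~\ref{main} applies with $p=-q/2$. It shows that $x_k$, $w_k$, $y_k$ have a common limit $x^*\ge0$ and, since $x^*\ne p$, that $\sum_k\lambda_k<\infty$. So $\lambda_{k+1}=\mu d_k/a_k$ for infinitely many $k$. If $x^*$ were positive, these values would tend to $\mu/F'(x^*)>0$, which is impossible. Hence $x^*=0$.

Finally, $0<y_k\to0$ shows that $y_k\ne u$ for each fixed $u\in K$ and all large $k$. So the quotients in \eqref{C5} are eventually defined, and \eqref{C5} follows from \eqref{unif}.
\end{proof}

\begin{remark}
In Example~\ref{ex}, $\nabla\Phi$ is $\alpha$-H\"older on bounded sets and $F$ is $\beta$-H\"older. So $o(\|u-v\|)$ cannot be replaced by $O(\|u-v\|)$ in (H), and the inequality $\alpha+\beta>1$ in Remark~\ref{when}(b) is sharp.
\end{remark}

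\begin{remark}
The argument in \cite{ZL} has two gaps in the case $\lambda_k\to0$. First, the proof of Proposition~4.4 there uses the projection inequality with $w_k-y_k$ in place of $\hat w_k-\hat y_k$. In Example~\ref{ex}, $(w_k-y_k)/\lambda_k\to0$ along the indices where the stepsize drops, whereas $(\hat w_k-\hat y_k)/\lambda_k=F(w_k)\to b>0$. Second, the proof of Lemma~4.3(ii) there bounds a difference quotient of the energy only from above, while the proof of Theorem~4.5 needs a bound from below.
\end{remark}

\section{Conclusion}

Once the growth condition is applied at a Minty solution fixed in advance, strong convergence of the FBF system and of its Bregman discretization each follow from one energy inequality. Quasimonotonicity, weak lower semicontinuity of $\|F(\cdot)\|$ and conditions on the zeros of $F$ play no role. The discrete method can miss the solution only when its stepsizes are summable. This does happen under the hypotheses of \cite[Theorem~4.5]{ZL}, and either condition (H) or the safeguard of Corollary~\ref{safe} restores the conclusion.

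Our argument relies on the growth condition to identify the limit. It does not decide whether, for quasimonotone $F$ in infinite dimensions, the safeguarded method converges weakly to a solution when that condition is dropped.

\begin{thebibliography}{99}

\bibitem{BB} S. Banert and R. I. Bo\c t, A forward-backward-forward differential equation and its asymptotic properties, \emph{J. Convex Anal.} 25 (2018), 371--388.

\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, Springer, New York, 2011.

\bibitem{BCV} R. I. Bo\c t, E. R. Csetnek and P. T. Vuong, The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces, \emph{European J. Oper. Res.} 287 (2020), 49--60.

\bibitem{Ko} G. M. Korpelevich, The extragradient method for finding saddle points and other problems, \emph{Ekonom. i Mat. Metody} 12 (1976), 747--756.

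\bibitem{LY} H. Liu and J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, \emph{Comput. Optim. Appl.} 77 (2020), 491--508.

\bibitem{Ma} Y. Malitsky, Golden ratio algorithms for variational inequalities, \emph{Math. Program.} 184 (2020), 383--410.

\bibitem{St} G. Stampacchia, Formes bilin\'eaires coercitives sur les ensembles convexes, \emph{C. R. Acad. Sci. Paris} 258 (1964), 4413--4416.

\bibitem{TU} M. K. Tam and D. J. Uteda, Bregman-golden ratio algorithms for variational inequalities, \emph{J. Optim. Theory Appl.} (2023), doi:10.1007/s10957-023-02320-2.

\bibitem{Ts} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, \emph{SIAM J. Control Optim.} 38 (2000), 431--446.

\bibitem{Va} R. J. Vanderbei, Uniform continuity is almost Lipschitz continuity, technical report, Princeton University, 1991.

\bibitem{WLY1} M. Wang, H. Liu and J. Yang, A reconsideration of quasimonotone variational inequality problems, arXiv:2506.09389, 2025.

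\bibitem{WLY2} M. Wang, H. Liu and J. Yang, Convergence analysis of the self-adaptive projection method for variational inequalities with non-Lipschitz continuous operators, arXiv:2506.07349, 2025.

\bibitem{YH} M. Ye and Y. He, A double projection method for solving variational inequalities without monotonicity, \emph{Comput. Optim. Appl.} 60 (2015), 141--150.

\bibitem{ZL} Y. Zhang and H. Liu, Asymptotic properties of a forward-backward-forward differential equation and its discrete version for solving quasimonotone variational inequalities, arXiv:2508.18866, 2025.

\end{thebibliography}

\end{document}
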